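\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Multi-agent Q-Learning of Optimal Channel Assignment in Cognitive Radio Systems:\\ Bargaining Outcomes without Negotiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secondary users can select channels without negotiation by running independent Q-learning with Boltzmann exploration. Existing analyses ask whether this learning converges, which leaves the quality of the outcome open. In this paper it is proved that, with step factors that do not vanish, the learning solves the centralized assignment problem. There are $N$ users and $M\ge N$ channels with user-dependent success probabilities $\theta_{ij}$, and each user observes only its own reward. If the step factors are independent copies of a random variable $\alpha$, then at low temperature the users spend almost all of their time in assignments $\pi$ that maximize $\sum_i\kappa(\theta_{i\pi(i)})$, where $\kappa(\theta)$ solves $(1-\theta)E[(1-\alpha)^{-\kappa}]=1$. Uniform step factors give $\kappa(\theta)=\theta$, hence exactly the maximal sum throughput. Other distributions give the Nash bargaining assignment and a max-min fair assignment. The result requires either a number of spare channels that does not depend on $N$, or the option of staying silent. A two by two example shows that some such condition is necessary.
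\end{abstract}

\section{Introduction}
Cognitive radio lets secondary users transmit over licensed channels while the primary users are away. The available channels change quickly, so negotiating their allocation is expensive. Li \cite{Li2009} therefore proposed to drop the negotiation: each secondary user runs Q-learning with Boltzmann exploration on its own rewards.

Whether such learning can replace negotiation depends on two questions:
\begin{itemize}
\item Collision avoidance, i.e.\ whether the users settle on different channels.
\item Efficiency, i.e.\ whether they settle on the channels that a negotiation or a central scheduler would have given them.
\end{itemize}

The theory has concentrated on the first question. Convergence to a stationary point is studied in \cite{Li2009} for two users and two channels, and in \cite{Li2010} for larger systems. For general games, convergence of such rules is known in special two-player classes \cite{Leslie} and at high temperature \cite{Cominetti,Bravo}. These works use vanishing step factors. Selection among the outcomes of Q-learning has been analyzed in small games such as the prisoner's dilemma \cite{Dolgopolov}.

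However, reaching an equilibrium says little about efficiency. With as many channels as users, every collision-free assignment is a strict Nash equilibrium, including the worst one. Optimal outcomes have instead been obtained by protocols built for the purpose. Examples are distributed auctions \cite{Naparstek} and rules whose switching probabilities are prescribed functions of exact or estimated payoffs \cite{Pradelski,Marden,Wang}. The algorithm in \cite{Bistritz} combines such a rule with synchronized estimation and exploitation phases, and attains nearly logarithmic regret.

In this paper we show that Q-learning finds the optimal assignment by itself, for any number of users and from any initial values (Proposition \ref{prop:main}). The step factors must not vanish. Such step factors appear in \cite{Li2009} only as a source of harmful fluctuation, but the fluctuation turns out to generate a Gibbs law on the assignments. The distribution of the step factor decides which welfare function is maximized (Proposition \ref{prop:obj}). With uniform step factors and a temperature of order $t^{-1/3}$, the long-run sum throughput equals the centralized optimum almost surely (Proposition \ref{prop:cool}). To our knowledge, no optimality guarantee of this kind was known for independent Q-learning. The results are asymptotic for each fixed system. We do not claim a learning time polynomial in $N$, or a regret as small as that of purpose-built protocols.

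Several ingredients are classical. Switching after a long run of failures goes back to Robbins \cite{Robbins}, and Volkonskii \cite{Volkonskii} approximated games of automata with deep memory by Markov chains on the joint actions. The freezing of an abandoned action at a low value is the hot stove effect \cite{Denrell,Sarin}. The equation for $\kappa$ is of Cram\'er--Lundberg type, and random step factors were used for single-agent exploration in \cite{Tiapkin}. Gibbs laws on schedules underlie adaptive carrier sensing \cite{Jiang}, and our last step is in the spirit of \cite{Freidlin}. The main difficulty here is that users who are searching for a channel collide with the others and thereby change the rare events that drive the learning.

Sections \ref{sec:model} and \ref{sec:Q} describe the model and the learning rule. Section \ref{sec:int} explains the mechanism informally, and Section \ref{sec:proof} states and proves the main result. Consequences and examples follow in Section \ref{sec:ex}, and conclusions in Section \ref{sec:con}.

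\section{System Model}\label{sec:model}
There are $N\ge2$ secondary users and $M\ge N$ channels. In each slot $t=0,1,\dots$, a user transmits over at most one channel. As in \cite{Li2009}, user $i$ earns $R_{ij}\in(0,1]$ on channel $j$ if neither another secondary user nor a primary user interrupts it, and earns $0$ otherwise. We make the following assumptions.
\begin{itemize}
\item User $i$ \emph{succeeds} in slot $t$ if it is alone on its channel $j$ and $U_i(t)\le\theta_{ij}$. The $U_i(t)$ are independent and uniform on $[0,1]$. They model primary activity and outage.
\item $0<\theta_-\le\theta_{ij}\le\theta_+<1$ for all $i,j$.
\item A user observes only its own reward $r_i(t)$. It cannot tell a collision from an outage, and it exchanges no messages.
\end{itemize}

Other reward models reduce to this one. Suppose that the collision-free rewards are independent and lie in $[0,1]$, with means $\bar R_{ij}\in(0,1)$. This includes the fixed rewards analyzed in \cite{Li2009}, after scaling. Let each user learn from a private bit that equals one with probability $r_i(t)$. The bits then follow our model with $R_{ij}=1$ and $\theta_{ij}=\bar R_{ij}$. We therefore refer to $\theta_{ij}$ as a throughput.

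\section{Game and $Q$-learning}\label{sec:Q}
\subsection{Game of Channel Selection}
An \emph{assignment} is an injective map $\pi$ from users to channels. Three standard outcomes of a negotiation are the assignments that maximize
\[
\sum_i\theta_{i\pi(i)},\qquad \prod_i\theta_{i\pi(i)},\qquad \min_i\theta_{i\pi(i)}.
\]
We call them sum-throughput optimal, Nash bargaining and max-min fair, respectively.

\subsection{Exploration}
User $i$ keeps a value $Q_{ij}\in[0,1]$ for each channel, with arbitrary initial values. Given the values, the users choose independently, with
\begin{equation}\label{eq:boltz}
P(\text{user $i$ selects channel $j$})=\frac{e^{Q_{ij}/\gamma}}{Z_i},\qquad Z_i=m+\sum_{l=1}^Me^{Q_{il}/\gamma}.
\end{equation}
Here $\gamma$ is the temperature, and the user stays silent with probability $m/Z_i$. The rule of \cite{Li2009} is the case $m=0$.

\subsection{Updating $Q$-Functions}
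Only the value of the selected channel $j$ is updated:
\begin{equation}\label{eq:update}
Q_{ij}(t+1)=(1-\alpha_i(t))Q_{ij}(t)+\alpha_i(t)r_i(t).
\end{equation}
The step factors $\alpha_i(t)$ are independent copies of a random variable $\alpha\in(0,1)$, which may be constant. We call $(U_i(t),\alpha_i(t))$ the \emph{noise} of user $i$. Its components are independent of each other and of the randomization in (\ref{eq:boltz}).

Write $\beta=1-\alpha$ and $\varphi(s)=E[\beta^{-s}]$. We assume that $1/(1-\theta_+)<\varphi(s)<\infty$ for some $s>0$. For $\theta\in[\theta_-,\theta_+]$, the equation
\begin{equation}\label{eq:kappa}
(1-\theta)\,\varphi(\kappa)=1
\end{equation}
then has a unique root $\kappa(\theta)>0$, which increases with $\theta$. Put $\kappa_{ij}=\kappa(\theta_{ij})$, $\kappa_\pm=\kappa(\theta_\pm)$ and
\[
W(\pi)=\sum_i\kappa_{i\pi(i)},\qquad W^*=\max_\pi W(\pi).
\]
An assignment is \emph{$W$-optimal} if $W(\pi)=W^*$. For two assignments, define
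\begin{equation}\label{eq:cost}
W(\pi\cap\sigma)=\sum_{i:\,\pi(i)=\sigma(i)}\kappa_{i\pi(i)},\qquad c(\pi,\sigma)=W(\pi)-W(\pi\cap\sigma).
\end{equation}

\section{Intuition on Optimality}\label{sec:int}
At low temperature, four effects shape the dynamics.
\begin{itemize}
\item Forgetting: a user leaves a channel only when its value has dropped, and the value is then frozen. After some time, all values of a user but one are roughly of order $\gamma$ or smaller.
\item Releasing: a user keeps its channel until a run of failures brings the last value down to the same order. This happens at a rate of about $\gamma^{\kappa_{ij}}$.
\item Seeking: the user then tries channels at random and stays where it first succeeds.
\item Pushing: a seeking user collides with other users and thus prolongs their runs of failures.
\end{itemize}

If pushing is ignored, a change from $\pi$ to $\sigma$ needs one run for each user that moves, so its rate is about $\gamma^{c(\pi,\sigma)}$. By (\ref{eq:cost}), the product $\gamma^{-W(\pi)}\gamma^{c(\pi,\sigma)}$ is symmetric in $\pi$ and $\sigma$. This is detailed balance for the weights $\gamma^{-W(\pi)}$, which concentrate on the $W$-optimal assignments.

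Pushing can change the exponents, as Section \ref{sec:two} shows. It is harmless if a seeking user is much more likely to find a free channel than to hit a user who is in the middle of a run. Moreover, the optimum can be reached from any assignment over a barrier of height at most $2\kappa_+$. Only a bounded number of simultaneous runs therefore matter, and a bounded number of spare channels suffices for every $N$.

\section{Large Deviation Based Optimality}\label{sec:proof}
Let $H=2\kappa_++\kappa_-$ and $d=\lceil H/\kappa_-\rceil$. Neither depends on $N$ or $M$. We consider two conditions:
\begin{itemize}
\item[(S)] Spare channels: $m=0$ and $\displaystyle M-N\ge\frac{d^2\theta_+}{2\theta_-(1-\theta_+)}$.
\item[(I)] Idling: $m=\log(1/\gamma)$, with any $M\ge N$.
\end{itemize}
Let $\delta$ be the smallest of $\kappa_-$ and the positive differences $W^*-W(\pi)$.

\begin{proposition}\label{prop:main}
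Assume (S) or (I). Let $f(\pi)$ be the expected fraction of the slots $0\le t<T$ in which the joint action is $\pi$. As $\gamma\to0$, uniformly in the initial values and in $T\ge\gamma^{-H}$,
\begin{equation}\label{eq:main}
\sum_{\pi:\,W(\pi)=W^*}f(\pi)\ \ge\ 1-\gamma^{\delta-o(1)}.
\end{equation}
Moreover, every assignment with $W^*-W(\pi)<\kappa_-$ satisfies
\begin{equation}\label{eq:gibbs}
f(\pi)=\gamma^{W^*-W(\pi)+o(1)}.
\end{equation}
\end{proposition}

We first show that the system keeps returning to states that describe an assignment. We then bound the transition probabilities between such states from below and from above, and finally balance the flows. Conditions (S) and (I) enter only through Lemma \ref{lem:upper}. The earlier lemmas hold for all $M\ge N$ and both values of $m$.

\subsection{Notation and Runs of Failures}
Throughout, $\gamma$ is small. Constants and $o(1)$ terms may depend on the system and on the law of $\alpha$, but not on the time or the initial values. A probability is \emph{negligible} if it is $O(\gamma^C)$ for every $C$. Put $R_-=\min R_{ij}$ and
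\[
L=\log(1/\gamma),\qquad g=\gamma L^2,\qquad h=\gamma L^4,\qquad q=1/L,\qquad w=\lceil L^{2/3}\rceil .
\]
Let $X_i(t)$ and $Y_i(t)$ be the largest and second largest values of user $i$, counted with multiplicity. Fix $0<\alpha_0\le\alpha_1<1$ with $P(\alpha_0\le\alpha\le\alpha_1)>0$.
\begin{itemize}
\item A slot is \emph{good} for user $i$ if $U_i\le\theta_-$ and $\alpha_i\in[\alpha_0,\alpha_1]$. A user that transmits alone in a good slot obtains a value of at least $\alpha_0R_-\ge q$. A slot is \emph{bad} for user $i$ if $U_i>\theta_+$ and $\alpha_i\ge\alpha_0$.
\item A slot is \emph{greedy} if every user $i$ either selects a channel of value at least $X_i-g$, or is silent and has $X_i\le g$. Given the past, a slot fails to be greedy with probability at most $N(M+L)e^{-L^2}$, which is negligible.
\item A channel is \emph{affordable} for user $i$ if its value is $X_i$, or if $X_i\le\gamma$. It is then selected with probability at least $1/(L+3M)$.
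\end{itemize}
Thus any prescription of affordable channels and of good or bad noise for $O(w)$ slots is followed with probability at least $e^{-O(w\log L)}=\gamma^{o(1)}$.

\begin{lemma}\label{lem:run}
For each $\theta\in[\theta_-,\theta_+]$ there is an integer $n=n(\theta)=\Theta(L)$ such that independent copies $\beta_1,\dots,\beta_n$ of $\beta$ satisfy
\begin{equation}\label{eq:run}
(1-\theta)^n\,P\big(\beta_1\cdots\beta_{n-2w}>\gamma L^6,\ \ \beta_1\cdots\beta_n\le\gamma\big)\ \ge\ \gamma^{\kappa(\theta)+o(1)}.
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:kappa}), $(1-\theta)\beta^{-\kappa}$ is a probability density with respect to the law of $\beta$. Under this tilted law, $-\log\beta$ has a finite mean $b>0$ and a finite variance. Take $n=\lceil L/b\rceil+w$. By Chebyshev's inequality, with tilted probability $1-o(1)$, the sums of the first $n-2w$ and the first $n$ terms $-\log\beta_k$ lie within $bw/2$ of $L-bw$ and $L+bw$, respectively. In that case the event in (\ref{eq:run}) holds and $\beta_1\cdots\beta_n\ge\gamma e^{-2bw}$. The left side of (\ref{eq:run}) is the tilted expectation of $(\beta_1\cdots\beta_n)^\kappa$ over that event, and the bound follows.
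\end{proof}

\subsection{Forgetting and Settling}
Call slot $t$ \emph{regular} if it is greedy and $Y_i(t),Y_i(t+1)\le h$ for all $i$. Let $T_0=\lceil\gamma^{-2\kappa_+}\rceil$.

\begin{lemma}\label{lem:forget}
For every $t\ge T_0$, the probability that slot $t$ is not regular is negligible.
\end{lemma}
\begin{proof}
Fix a user and drop its index. By the Markov property, it suffices to show that $P(Y(T_0)>h)$ is negligible for all initial values. We work on the event that all slots involved are greedy.

Selecting a channel of largest value cannot increase $Y$. Selecting any other channel requires $X\le Y+g$, and the new $Y$ is then at most the old $X$. Hence $Y$ increases only in slots with $X\le Y+g$, and by at most $g$.

Fix a constant $n_0$ with $(1-\alpha_0)^{n_0/M-1}\le1/16$, and call $n_0$ consecutive bad slots a \emph{wipe}. A wipe starting at time $t$ gives
\begin{equation}\label{eq:wipe}
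X(t+n_0)\le\max\{X(t)/8,\ 2g\}.
\end{equation}
Indeed, no value increases during a wipe. If (\ref{eq:wipe}) failed, the user would select in each slot a channel of value at least $X(t+n_0)-g>X(t)/16$. Some channel would be selected at least $n_0/M$ times, contradicting the choice of $n_0$.

Let $h/2\le y\le1$ and $Y(0)\le y$. We claim that, except with negligible probability,
\begin{itemize}
\item[(a)] $Y(t)\le2y$ for all $t\le T_0$;
\item[(b)] $Y(t)\le y/2$ for some $t\le T_0/L^2$.
\end{itemize}

For (a), call a slot \emph{low} if it begins with $X\le3y$. From a fixed time $s$ on, consider the low slots numbered $1,n_0+1,2n_0+1,\dots$. They are stopping times at least $n_0$ apart, and each starts a wipe with a constant positive probability. So, except with negligible probability, the following holds for every $s\le T_0$: if at least $L^2/4$ low slots occur from $s$ on, one of the first $L^2/4$ starts a wipe.

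Suppose that $t\le T_0$ is the first time with $Y(t)>2y$, and let $s<t$ be the last time with $Y(s)\le y$. Between them, $Y$ increases in more than $y/g\ge L^2/2$ slots, all of which are low. Hence a wipe starts in a low slot at or after $s$ and ends before $t$. By (\ref{eq:wipe}) it leaves $Y\le X\le y/2$, which contradicts the choice of $s$.

For (b), divide time into blocks of $n(\theta_+)+n_0$ slots. Consider a block whose first $n(\theta_+)$ slots have $U>\theta_+$ and a product of the $\beta$'s at most $\gamma$, and whose remaining slots form a wipe. By Lemma \ref{lem:run}, each block is of this kind independently with probability at least $\gamma^{\kappa_++o(1)}$. So one is completed by time $T_0/L^2$, except with negligible probability. In its first part no value increases. By (a), the user selects the same channel as long as $X>3y$, so $X\le3y$ at the end of this part. The wipe then gives $X\le y/2$.

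Starting from $y=1$, apply (b) $O(L)$ times with the strong Markov property. This gives $Y\le h/2$ before time $T_0$, and (a) then gives $Y(T_0)\le h$.
\end{proof}

User $i$ is \emph{locked} on channel $j$ if $Q_{ij}>2h$. In a regular slot it then selects $j$. The system is \emph{settled at} an assignment $\pi$ if $Q_{i\pi(i)}\ge q$ and $Q_{ij}\le h$ for all $i$ and all $j\ne\pi(i)$.

\begin{lemma}\label{lem:settle}
There is an integer $\tau=\gamma^{-o(1)}$ with $\tau\ge L^2$ such that, from any state, the following event has negligible probability: the slots $0,\dots,\tau-1$ are regular, and the system is settled at none of the times $1,\dots,\tau$.
\end{lemma}
\begin{proof}
We show that an irregular slot or a settled state occurs within $\lceil L^2\rceil+w$ slots with probability at least some $p_0=\gamma^{o(1)}$. Repeating this $\lceil L^2/p_0\rceil$ times proves the lemma. We may reason as if all slots are regular.

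A user becomes locked on $j$ only by succeeding on $j$, which is impossible while another user is locked on $j$. So two users that are locked on the same channel at time $\lceil L^2\rceil$ have been locked on it, and have collided, since time $0$. Their products of $\lceil L^2\rceil$ factors $\beta$ then exceed $2h$, which has probability $o(1)$. Otherwise, from this time on, no two users are locked on the same channel.

Now prescribe $w$ slots that are good for all users. In each of them, every user with $X_i>\gamma$ selects a channel of largest value. The remaining users select distinct channels that nobody else selects, which is possible since $M\ge N$. All these channels are affordable.

In any collision, some participant is not locked. One of its values therefore lies in $(\gamma,2h]$ and is multiplied by at most $1-\alpha_0$. After a success, a value stays at least $\alpha_0R_-(1-\alpha_1)^w>2h$ for the rest of these slots. Hence each of the $NM$ values is reduced from within $(\gamma,2h]$ only $O(\log L)$ times, and one of the $w$ slots has no collision. All users succeed in that slot, and the system is then settled.
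\end{proof}

\subsection{Transitions between Assignments}
For $\sigma\ne\pi$, a \emph{jump} from $\pi$ to $\sigma$ starts at time $t$ if the system is settled at $\pi$ at time $t$ and is settled at $\sigma$ the next time that it is settled.

\begin{lemma}\label{lem:lower}
From a state settled at $\pi$, a jump from $\pi$ to $\sigma$ starts before time $\tau$ with probability at least $\gamma^{c(\pi,\sigma)+o(1)}$.
\end{lemma}
\begin{proof}
Call $i$ a \emph{mover} if $\sigma(i)\ne\pi(i)$. For each mover let $n_i=n(\theta_{i\pi(i)})$, and put $t_1=1+\max n_i$. We prescribe the noise as follows.
\begin{itemize}
\item A mover $i$ has a good slot at time $t_1-n_i-1$. In the next $n_i$ slots it has $U_i>\theta_{i\pi(i)}$, and its $\beta$'s satisfy the event in (\ref{eq:run}). In the last $2w$ of them it also has $U_i>\theta_+$. Its slots $t_1,\dots,t_1+w-1$ are bad, and slot $t_1+w$ is good.
\item For every other user, the slots $t_1-2w,\dots,t_1+w$ are good.
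\item Before its first prescribed slot, each user has a good slot among any $w$ consecutive slots, and any product of at most $w$ consecutive $\beta$'s is at least $\sqrt\gamma$.
\end{itemize}
The third requirement has probability $1-o(1)$. This follows from a union bound over $O(L)$ positions, since $P(\beta_1\cdots\beta_w<\sqrt\gamma)\le\varphi(\kappa_+)^w\gamma^{\kappa_+/2}$. By Lemma \ref{lem:run} and independence, the whole prescription has probability at least $\gamma^{c(\pi,\sigma)+o(1)}$.

Condition on such noise. As long as the joint action is $\pi$, the third requirement keeps $Q_{i\pi(i)}\ge q\sqrt\gamma$ until the first prescribed slot of user $i$. From then until time $t_1-2w$, a mover has $Q_{i\pi(i)}\ge q\gamma L^6>2h$. Hence, except with negligible probability, the joint action is $\pi$ in all slots before $t_1-2w$.

In the next $3w$ slots, prescribe that every user selects a channel of largest value. A user that is not a mover keeps a value of at least $q\sqrt\gamma(1-\alpha_1)^{3w}>2h$ and stays on $\pi(i)$. A mover fails in all these slots. Either it keeps selecting $\pi(i)$ until time $t_1$, and that value falls to at most $\gamma$, or it selects another channel earlier. In both cases $X_i(t_1)\le h$. Every $M$ further bad slots multiply $X_i$ by at most $1-\alpha_0$, so $X_i(t_1+w)\le\gamma/L$.

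In slot $t_1+w$, the channel $\sigma(i)$ is therefore affordable for every user $i$, and we prescribe it. All users succeed, and the system is settled at $\sigma$. No value outside $\pi$ has increased before this slot, so the system was not settled at a third assignment in between. The prescribed selections cost a factor $\gamma^{o(1)}$, and $t_1+w=O(L)<\tau$.
\end{proof}

The next lemma shows that pushing does not make these transitions cheaper.

\begin{lemma}\label{lem:upper}
Assume (S) or (I), and start from a state settled at $\pi$. Let $\mathcal R$ be the event that the slots $0,\dots,\tau-1$ are regular. Then, for $\sigma\ne\pi$,
\begin{align}
P(\mathcal R,\ \text{the joint action differs from $\pi$ in one of these slots})&\le\gamma^{\kappa_--o(1)},\label{eq:up1}\\
P(\mathcal R,\ \text{the system is settled at $\sigma$ at some time $t\le\tau$})&\le\gamma^{c(\pi,\sigma)-o(1)}+\gamma^{H-o(1)}.\label{eq:up2}
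\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to releases.} At time $0$, user $i$ \emph{holds} $\pi(i)$. A user $i$ that holds $j$ \emph{releases} it at the first time that $Q_{ij}\le2h$. It is then a \emph{seeker} until one of its values is at least $q$, and from that time it holds the corresponding channel.

As long as the slots are regular, a holder selects its channel, so the other users' values of that channel cannot increase. These values are at most $2h$ when the holding begins. At time $0$ this is true by definition, and later it is true because the new holder has just been alone on the channel. In particular, different holders hold different channels.

Order the releases by time, breaking ties by user. Give a release of $j$ by $i$ the \emph{label} $(i,j,s)$, where $s$ is the last earlier time with $Q_{ij}(s)\ge q$. Different releases have different labels. Fix $k\le d$ distinct labels $e_l=(i_l,j_l,s_l)$. Let $\mathcal E$ be the event that $\mathcal R$ holds and that the first $k$ releases occur by time $\tau$ and have these labels. We shall prove that
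\begin{equation}\label{eq:labels}
P(\mathcal E)\le\gamma^{\kappa_{i_1j_1}+\dots+\kappa_{i_kj_k}-o(1)}.
\end{equation}

There are only $\gamma^{-o(1)}$ such sequences of labels, so (\ref{eq:labels}) implies the lemma as follows. A deviation from $\pi$ requires a release, which gives (\ref{eq:up1}). The event that $\mathcal R$ holds with at least $d$ releases has probability at most $\gamma^{d\kappa_--o(1)}\le\gamma^{H-o(1)}$. If there are fewer releases and the system settles at $\sigma$, they include a release of $\pi(i)$ by every user $i$ with $\sigma(i)\ne\pi(i)$. Applying (\ref{eq:labels}) to all of the releases gives (\ref{eq:up2}).

\emph{Step 2: a potential.} Fix $\epsilon\in(0,1)$, and put $\kappa_e=(1-\epsilon)\kappa_{ij}$ for $e=(i,j,s)$. Let $\lambda=1/(1-\theta_+)$. Choose a constant $p>0$ with $E[\max\{1/2,\beta\}^p]\le1/\lambda$, and define
\[
\psi(x)=\max\{1,\,2Lx/\gamma\}^p,\qquad \bar V=q^{-\kappa_+}\psi(2h)^N=L^{O(1)}.
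\]
A prescribed label $e=(i,j,s)$ is \emph{running} from time $s$ until just before its release. Set
\[
V_e(t)=\begin{cases}
\bar V,& t<s,\\
\min\{Q_{ij}(t),q\}^{-\kappa_e}\prod_{l\ne i}\psi(Q_{lj}(t)),& e\text{ is running},\\
(2h)^{-\kappa_e},&\text{from its release on}.
\end{cases}
\]
Let $C(t)$ count the slots before $t$ in which some seeker became a holder, and put $V(t)=L^{-C(t)}\prod_eV_e(t)$.

We set $V$ to zero forever as soon as one of the following contradictions with $\mathcal E$ appears:
\begin{itemize}
\item a slot is irregular;
\item one of the first $k$ releases has the wrong label;
\item for a running label $(i,j,s)$, user $i$ does not hold $j$, or $s$ is not the last time so far with $Q_{ij}\ge q$.
\end{itemize}
We stop the process at the $k$-th release or at time $\tau$, whichever comes first.

By Step 1, $V_e\le\bar V$ when $e$ starts running. Thus $V(0)\le\bar V^d$, and the factor of a label that is not running at time $t$ does not increase in slot $t$. On $\mathcal E$, the final value of $V$ is at least $L^{-d}\prod_e(2h)^{-\kappa_e}$. If the stopped process is a supermartingale, we obtain $P(\mathcal E)\le L^{O(1)}\gamma^{\sum_e\kappa_e}$. Since $\epsilon$ is arbitrary, this proves (\ref{eq:labels}).

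\emph{Step 3: the supermartingale property.} Consider a slot $t$ before the stopping time, with $V(t)>0$ and at least one running label. Running labels have distinct users and distinct channels. If $k'$ releases have occurred, there are at most $k'$ seekers and at most $k-k'$ running labels.

We may assume that every holder selects its channel, since otherwise $V(t+1)=0$. Condition also on the selections of the seekers. A seeker $l$ \emph{hits} a running label $(i,j,s)$ if it selects $j$. The hit is \emph{warm} if $Q_{lj}(t)>\gamma/L$, and \emph{cold} otherwise.

Whenever $V(t+1)>0$, a label that was running at time $t$ satisfies
\[
V_e(t+1)\le Q_{ij}(t+1)^{-\kappa_e}\prod_{l\ne i}\psi(Q_{lj}(t+1)).
\]
The ratio $Q_{ij}(t+1)/\min\{Q_{ij}(t),q\}$ is at least $\beta$ after a failure and at least $\beta+\alpha R_-L$ after a success. So, if $e$ is not hit, the first factor of $V_e$ is multiplied in expectation by at most
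\[
(1-\theta_{ij})\varphi(\kappa_e)+E\big[(\beta+\alpha R_-L)^{-\kappa_e}\big]\le\rho
\]
for a constant $\rho<1$. Here the first term is less than one by (\ref{eq:kappa}), and the second tends to zero by dominated convergence. If $e$ is hit, the corresponding bound is $\varphi(\kappa_e)\le\rho\lambda$.

A factor $\psi(Q_{lj})$ changes only if $l$ hits, and it never increases. A warm hit multiplies it by at most $\max\{1/2,1-\alpha_l(t)\}^p$, whose mean is at most $1/\lambda$. Each warm hit thus cancels its own factor $\lambda$.

Let $J$ be the number of cold hits, and let $G$ be the event that some seeker becomes a holder in this slot. Given the selections, $G$ depends only on the noise of seekers that are alone on their channels. It is therefore independent of the factors above, which depend on the noise of distinct holders and hitting seekers. We now average over the selections and use $\lambda^JL^{-1_G}\le\lambda^J-(1-1/L)1_G$. Conditionally on the past, this gives
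\begin{equation}\label{eq:drift}
\frac{E[V(t+1)]}{V(t)}\le\rho\Big(E[\lambda^J]-(1-1/L)P(G)\Big).
\end{equation}

If there is no seeker, the right side is $\rho$. Otherwise let $z\le1/(m+M)$ be the largest value of $1/Z_l$ among the seekers. Each seeker independently makes a cold hit with probability at most $(k-k')e^{1/L}z$. Since $k'(k-k')\le d^2/4$,
\[
E[\lambda^J]\le\exp\big((\lambda-1)e^{1/L}d^2z/4\big).
\]
Under (I) we have $z\le1/L$, so this is $1+o(1)$.

Under (S), put $x=\theta_-(M-N)z\in[0,1]$. The condition says that $(\lambda-1)d^2z/4\le x/2$. Consider the seeker that attains $z$. Whatever the others select, more than $M-N$ channels are left free for it, and it selects each with probability at least $z$. Since $P(\alpha R_-\ge q)\to1$, we get $P(G)\ge(1-o(1))x$. The bracket in (\ref{eq:drift}) is then at most $e^{x/2}-x+o(1)\le1+o(1)$.

In both cases the right side of (\ref{eq:drift}) is at most one for small $\gamma$.
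\end{proof}

\subsection{Flow Balance and Optimality}
\begin{lemma}\label{lem:path}
Let $\pi$ be an assignment and let $\pi^*$ be $W$-optimal. There is a path of assignments from $\pi$ to $\pi^*$ on which consecutive members $\sigma,\sigma'$ satisfy $W(\sigma\cap\sigma')\ge W(\pi)-2\kappa_+$.
\end{lemma}
\begin{proof}
Add $M-N$ fictitious users with zero weights, and extend $\pi$ and $\pi^*$ to bijections. The users split into cycles $i_1,\dots,i_n$ with $\pi^*(i_k)=\pi(i_{k+1})$, where indices are taken modulo $n$. On each cycle, the gains $b_k=\kappa_{i_k\pi^*(i_k)}-\kappa_{i_k\pi(i_k)}$ have a nonnegative sum, since otherwise undoing the cycle would improve $\pi^*$. As in \cite{Lin}, start the cycle just after a smallest partial sum, so that all partial sums become nonnegative.

Treat the cycles one after another. Within a cycle, exchange the current channels of $i_k$ and $i_{k+1}$ for $k=1,\dots,n-1$. This brings all its users to their channels in $\pi^*$. The users not involved in the $k$-th exchange have total weight at least
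\[
W(\pi)+b_1+\dots+b_{k-1}-\kappa_{i_k\pi(i_k)}-\kappa_{i_{k+1}\pi(i_{k+1})}\ge W(\pi)-2\kappa_+ .
\]
Deleting the fictitious users and any repeated assignments gives the path.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $T\mu(\pi)$ be the expected number of times in $[T_0,T)$ at which the system is settled at $\pi$. Let $TF(\pi,\sigma)$ be the expected number of jumps from $\pi$ to $\sigma$ that start in $[T_0,T)$. Lemmas \ref{lem:forget} and \ref{lem:settle} give $\sum_\pi\mu(\pi)\ge(1-o(1))/\tau=\gamma^{o(1)}$. Moreover,
\begin{equation}\label{eq:flow}
\mu(\pi)\gamma^{c(\pi,\sigma)+o(1)}-\gamma^{H-o(1)}\le F(\pi,\sigma)\le\mu(\pi)\gamma^{c(\pi,\sigma)-o(1)}+\gamma^{H-o(1)}.
\end{equation}
The upper bound follows from (\ref{eq:up2}) and Lemmas \ref{lem:forget} and \ref{lem:settle}. For the lower bound, apply Lemma \ref{lem:lower} at each time in $[T_0,T-\tau)$ at which the system is settled at $\pi$. Each jump is counted at most $\tau$ times, and $\tau/T\le\gamma^{H-o(1)}$.

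Jumps into and out of a set $\mathcal A$ of assignments alternate, so
\begin{equation}\label{eq:cut}
\Big|\sum_{\pi\in\mathcal A,\ \sigma\notin\mathcal A}\big(F(\pi,\sigma)-F(\sigma,\pi)\big)\Big|\le\frac1T\le\gamma^H.
\end{equation}

Take any sequence of temperatures tending to zero, with any initial values and horizons $T\ge\gamma^{-H}$. Pass to a subsequence on which all limits
\[
v(\pi)=\lim\frac{\log\mu(\pi)}{\log\gamma}\in[0,\infty]
\]
exist. Then $\min v=0$. Put $u=v+W$, so that $\mu(\pi)\gamma^{c(\pi,\sigma)}$ has exponent $u(\pi)-W(\pi\cap\sigma)$. We claim that
\begin{equation}\label{eq:key}
u(\sigma)<u(\sigma')\quad\Longrightarrow\quad u(\sigma)-W(\sigma\cap\sigma')\ge H.
\end{equation}

To see this, let $\mathcal A=\{\pi:u(\pi)\le u(\sigma)\}$. Over all pairs $\pi\in\mathcal A$, $\pi'\notin\mathcal A$, let $x_1$ be the minimum of $u(\pi)-W(\pi\cap\pi')$ and let $x_2$ be the minimum of $u(\pi')-W(\pi\cap\pi')$. Then $x_1<x_2$. If $x_1<H$, then by (\ref{eq:flow}) the flow out of $\mathcal A$ is at least $\gamma^{x_1+o(1)}$, while the flow into $\mathcal A$ is at most $\gamma^{\min\{x_2,H\}-o(1)}$. This contradicts (\ref{eq:cut}) and proves (\ref{eq:key}).

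Suppose that $u(\pi)<W^*$. Every $W$-optimal assignment has $u\ge W^*$, so the path of Lemma \ref{lem:path} leaves the set $\{u\le u(\pi)\}$. At that step, (\ref{eq:key}) gives $H\le u(\pi)-W(\pi)+2\kappa_+$, that is, $v(\pi)\ge\kappa_-$. Hence every assignment satisfies
\begin{equation}\label{eq:v1}
v(\pi)\ge\min\{W^*-W(\pi),\ \kappa_-\}.
\end{equation}

In particular, $v$ vanishes at some $W$-optimal $\pi^*$, and $u(\pi^*)=W^*$. If $u(\pi)>W^*$, the reversed path from this $\pi^*$ to $\pi$ leaves $\{u\le W^*\}$, and (\ref{eq:key}) gives $H\le W^*-W(\pi)+2\kappa_+$. Together with (\ref{eq:v1}), this shows that
\begin{equation}\label{eq:v2}
v(\pi)=W^*-W(\pi)\qquad\text{whenever }W^*-W(\pi)<\kappa_-.
\end{equation}
Since the sequence was arbitrary, these estimates of $\mu$ hold uniformly.

It remains to pass from $\mu$ to $f$. In a state settled at $\pi$, the joint action is $\pi$ except with negligible probability. Conversely, let $t\ge T_0+\tau$. Except with negligible probability, the system is settled at some time in $(t-\tau,t]$. By (\ref{eq:up1}), Lemma \ref{lem:forget} and a union bound over these $\tau$ times, the joint action in slot $t$ is the corresponding assignment except with probability $\gamma^{\kappa_--o(1)}$. Also $(T_0+\tau)/T\le\gamma^{\kappa_--o(1)}$. Therefore
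\begin{equation}\label{eq:f}
\tfrac12\mu(\pi)\le f(\pi)\le\tau\mu(\pi)+\gamma^{\kappa_--o(1)},\qquad \sum_\pi f(\pi)\ge1-\gamma^{\kappa_--o(1)}.
\end{equation}
Now (\ref{eq:v1}) gives (\ref{eq:main}), and (\ref{eq:v2}) gives (\ref{eq:gibbs}).
\end{proof}

\section{Consequences and Examples}\label{sec:ex}
\subsection{Objectives}
\begin{proposition}\label{prop:obj}
Fix the throughputs $\theta_{ij}$.
\begin{enumerate}
\item If $\alpha$ is uniform on $(0,1)$, the $W$-optimal assignments are exactly the sum-throughput optimal ones. The same holds for the density $\omega(1-\alpha)^{\omega-1}$ with any $\omega>0$.
\item If $\alpha$ is constant, they are exactly the minimizers of $\prod_i(1-\theta_{i\pi(i)})$.
\item For a suitable law of $\alpha$, every $W$-optimal assignment is a Nash bargaining assignment.
\item For another suitable law, every $W$-optimal assignment is max-min fair.
\end{enumerate}
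\end{proposition}
\begin{proof}
In the first case $\varphi(s)=\omega/(\omega-s)$, so $\kappa(\theta)=\omega\theta$. In the second, $\kappa(\theta)=\log(1-\theta)/\log(1-\alpha)$.

For the other two cases, let $P(K=k)=(1-p)p^k$ for $k\ge0$, with $0<p<1$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ positive variables, independent of $K$, with moment generating function $\chi$. Put $-\log(1-\alpha)=\eta+\xi_1+\dots+\xi_K$ with $\eta>0$. While $p\chi(s)<1$,
\[
\varphi(s)=\frac{e^{\eta s}(1-p)}{1-p\chi(s)}.
\]
For the choices below this increases continuously to infinity, so our assumption on $\varphi$ holds. As $\eta\to0$, $\kappa(\theta)$ tends to the root of $\chi(\kappa)=1+\theta(1-p)/p$.

If $\xi_k=1$, the root is $\log(\theta+p/(1-p))$ plus a constant. For small $p$, the maximizers of its sum are Nash bargaining assignments. If $p=1/2$ and $\xi_k$ has the gamma law with shape $1/\ell$ and scale one, the root is $1-(1+\theta)^{-\ell}$. For large $\ell$, the maximizers of its sum are max-min fair. There are finitely many assignments, so strict inequalities between them persist for small $\eta$.
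\end{proof}

The laws in the first two cases work for every system. In the last two, how extreme the parameters must be depends on the gaps between assignments. As an example of (S), take uniform step factors and throughputs in $[1/4,1/2]$. Then $d=5$, and $50$ spare channels suffice for any number of users.

\subsection{Learning Speed}
Proposition \ref{prop:main} is uniform in the initial values. It therefore applies afresh after a change in the channels, in the set of users, or in the temperature.

\begin{proposition}\label{prop:cool}
Assume (S) or (I), fix $H'\ge H$, and use $\gamma=2^{-k/H'}$ in the slots $2^k\le t<2^{k+1}$. The expected number of slots before $T$ in which the joint action is not $W$-optimal is at most $T^{1-\delta/H'+o(1)}$, and the fraction of such slots tends to zero almost surely. In particular, with uniform step factors, $H'=3$ and $R_{ij}=1$,
\[
\lim_{T\to\infty}\frac1T\sum_{t<T}\sum_ir_i(t)=\max_\pi\sum_i\theta_{i\pi(i)}\qquad\text{almost surely}.
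\]
\end{proposition}
\begin{proof}
The $k$-th block has $2^k\ge\gamma^{-H}$ slots. By (\ref{eq:main}), the expected fraction of its slots that are not $W$-optimal is at most $2^{-k(\delta/H'-o(1))}$. Summing over the blocks gives the first claim. These expectations are summable, so the fractions themselves tend to zero almost surely, which gives the second claim. For uniform step factors, $H=2\theta_++\theta_-<3$. The last claim then follows from the strong law for bounded martingale differences.
\end{proof}

Under (I), the last rule uses no knowledge of $N$, of the throughputs, or of their gaps.

\subsection{The Two by Two Case}\label{sec:two}
Without spare channels or idling, pushing can select the wrong assignment, already in a system of the size studied in \cite{Li2009}.

\begin{proposition}
Consider users $A,B$ and channels $1,2$, with $m=0$, uniform step factors and
\[
\theta_{A1}=0.01,\qquad\theta_{B2}=0.99,\qquad\theta_{A2}=\theta_{B1}=0.4.
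\]
Let $\pi$ be the assignment with sum throughput $1$, and $\sigma$ the one with sum throughput $0.8$. Then $f(\sigma)\to1$ as $\gamma\to0$, uniformly in $T\ge\gamma^{-2}$.
\end{proposition}
\begin{proof}
Here $H=1.99$. Lemmas \ref{lem:run}--\ref{lem:lower} remain valid. So do (\ref{eq:up1}) and (\ref{eq:f}), because there is no seeker before the first release.

Start from a state settled at $\pi$. Follow the proof of Lemma \ref{lem:lower} with $A$ as the only mover, but in the last slot let $A$ select channel $1$ with bad noise. With probability at least $\gamma^{0.01+o(1)}$, this gives $X_A\le\gamma/L$ and $Q_{B2}\ge q$. For the next $n=n(1/2)$ slots, let the $\beta$'s of $B$ satisfy the event in (\ref{eq:run}). Let $A$ select channel $2$ in the first $n-2w$ of them, which has probability at least $e^{-1/L}/2$ in each slot. These collisions replace the outages of $B$, and by Lemma \ref{lem:run} they cost a factor $\gamma^{1/2+o(1)}$ together with the condition on the $\beta$'s. Prescribe the remaining $3w+1$ slots as in Lemma \ref{lem:lower}, with both users as movers and with bad noise for $A$ before the last slot. Hence
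\[
F(\pi,\sigma)\ge\mu(\pi)\gamma^{0.51+o(1)}-\gamma^{H-o(1)}.
\]

A jump out of $\sigma$ needs at least two releases, and the first two both have throughput $0.4$. Repeat Steps 2 and 3 of Lemma \ref{lem:upper} with $k=2$ and with the exponents $\kappa_{e_1}=0.4(1-\epsilon)$ and $\kappa_{e_2}=0.2(1-\epsilon)$. The first label is never hit, and warm hits on the second are cancelled as before. If the seeker's value of the held channel is at most $\gamma/L$, it hits with probability at most $1/2+o(1)$. The holder then fails with probability at most $0.8+o(1)$, and $0.8\,\varphi(\kappa_{e_2})<1$. So $V$ is again a supermartingale, and $F(\sigma,\pi)\le\gamma^{0.6-o(1)}$.

By (\ref{eq:cut}), $\mu(\pi)\le\gamma^{0.09-o(1)}$, and (\ref{eq:f}) completes the proof.
\end{proof}

\section{Conclusions}\label{sec:con}
We have shown that independent Q-learning with Boltzmann exploration and non-vanishing step factors concentrates on globally optimal channel assignments, for any number of users. The objective is determined by the law of the step factor through (\ref{eq:kappa}), and it can be the sum throughput, the Nash product or the minimal throughput. A bounded number of spare channels or an idle action suffices, and the conclusion can fail when neither is present. It remains open how many spare channels are really needed, and how low the temperature must be as a function of the number of users.

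\end{document}
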